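# A Sharp Threshold for Reconstructing Training Data from a ReLU Random Feature Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many parameters a ReLU random feature model needs before its trained weights give away its training set. For $n$ weakly correlated samples in dimension $d$, the weights of a model with $(1+\varepsilon)nd$ features determine every sample that contributes to them, with a polynomial stability constant. Below $n(d-1)$ features, exact reconstruction is impossible for almost all data. The proof reads the weights as a *sketch* of a mixture of Diracs and splits the difference of two mixtures into *dipoles*. It also gives the sharp sample size for identifying a two-layer ReLU network from Gaussian inputs.

## 1 Introduction

Prompted by attacks that extract training images from a neural network (Haim et al., 2022), Iurada et al. (2025) proposed a *law of data reconstruction*: a model with $p$ parameters, trained on $n$ samples in dimension $d$, reveals all of them once $p$ exceeds $nd$. Their experiments recover the data from the trained weight vector. Their theory, for random features with $p\gg nd$, uses more information, namely the subspace spanned by the features of all $n$ samples. This leaves open whether the single trained vector determines the data at this scale, and where the threshold lies.

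For the **reconstruction of training data** with ReLU features, we prove that
$$p\ge(1+\varepsilon)\,nd$$
suffices for stable recovery from the weights alone, and that the constant $1$ is optimal. The guarantee covers every global minimizer of the unconstrained objective of Iurada et al., and $n$ may be much larger than $d$. Other guarantees that we know of assume infinite width (Loo et al., 2024) or an attacker who holds all samples but one (Balle et al., 2022). Our result concerns identifiability and stability. We do not give an efficient algorithm.

For the **identification of a two-layer ReLU network** with $n$ weakly correlated neurons, the same theorem shows that $(1+\varepsilon)nd$ Gaussian inputs suffice, while fewer than $nd$ do not. Earlier guarantees use $d\cdot\mathrm{poly}(n)$ inputs, up to logarithms, with $n\le d$ (Zhong et al., 2017), or are local (Bona-Pellissier et al., 2022). Parameter counting for analytic families (Sontag, 2002) gives no stability and does not cover the ReLU. Sample sizes proportional to $nd$ have been studied with methods of statistical physics (Maillard et al., 2024; Barbier et al., 2025).

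The key idea comes from the analysis of compressive clustering by Gribonval, Blanchard, Keriven and Traonmilin (2021). They write the difference of two separated mixtures as a sum of dipoles and show that distinct dipoles are almost orthogonal. This gives guarantees with about $n^2d$ Fourier features, for a decoder restricted to separated mixtures. We keep the decomposition and show that distinct dipoles also behave almost *independently* under small displacements of a feature.

Section 2 casts reconstruction as a sketching problem. Sections 3 and 4 state the two guarantees, and Section 5 assembles the proof. The longer arguments are in the appendices.

## 2 Overview of reconstruction as a sketching problem

### 2.1 Trained weights are a sketch

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\|\cdot\|$ the Euclidean norm. Fix $\chi\in\{0,1\}$, with $\chi=1$ if the neurons have a bias, and write $\tilde x=(x,\chi)$. Draw $\omega_k=(w_k,b_k)$, $1\le k\le p$, independently from $\mathcal N(0,I_{d+1})$, and set
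$$\Phi(x)=p^{-1/2}\big(\langle\omega_k,\tilde x\rangle_+\big)_{k=1}^p .$$
The model is $x\mapsto\langle\theta,\Phi(x)\rangle$, and $\theta$ is trained on $x_1,\dots,x_n\in\mathbb S$. The gradient of a loss at the sample $x_i$ is a multiple of $\Phi(x_i)$. Hence ridge regression and (stochastic) gradient descent from zero both return
$$\theta=\sum_{i=1}^n\alpha_i\Phi(x_i)=:\mathcal A(\pi),\qquad \pi=\sum_{i=1}^n\alpha_i\delta_{x_i}.$$
The coefficients $\alpha_i$ depend on the features, so a useful guarantee must be uniform in $\alpha$. We put $a=\min_i|\alpha_i|$.

### 2.2 Reconstruction from a lower restricted isometry property

The attacker knows $n$, the features, and a vector $\tilde\theta$ with $\|\tilde\theta-\theta\|\le\eta$. As in Iurada et al. (2025), a candidate $y\in\mathbb S^n$ is scored by
$$R(\tilde\theta,y)=\min_{\beta\in\mathbb R^n}\Big\|\tilde\theta-\sum_j\beta_j\Phi(y_j)\Big\|.$$
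The true data have score at most $\eta$, hence so does any global minimizer.

Let $\varrho(x,y)=\|x-y\|$ if $\chi=1$, and $\varrho(x,y)=\min_\pm\|x\pm y\|$ if $\chi=0$. For $\tau=\sum_{j=1}^n\beta_j\delta_{y_j}$, viewed as a list of $n$ atoms, define
$$D(\pi,\tau)=\min_{\text{permutations }\varsigma}\ \max_i\Big(|\alpha_i-\beta_{\varsigma(i)}|+|\alpha_i|\,\varrho(x_i,y_{\varsigma(i)})\Big).$$
The *lower restricted isometry property* (LRIP) that we need is
$$\min\{D(\pi,\tau),a\}\le C_{\mathcal A}\,\|\mathcal A(\pi)-\mathcal A(\tau)\|\qquad\forall\,\alpha,\beta\in\mathbb R^n,\ y\in\mathbb S^n.\tag{1}$$

**Lemma 2.1.** *Assume (1) and $a>0$. If $R(\tilde\theta,y)\le\eta$, then after reordering, $\max_i\varrho(x_i,y_i)\le4C_{\mathcal A}\eta/a$.*

*Proof.* For the optimal $\beta$ we have $\min\{D,a\}\le2C_{\mathcal A}\eta$. If $D\le a$, use $a\varrho\le D$. Otherwise use $\varrho\le2$. ∎

## 3 Reconstruction of training data

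### 3.1 Main guarantees

Write $L=\log(nd)$ and $\mu=\max_{i\ne j}|\langle x_i,x_j\rangle|$.

**Theorem 3.1.** *There is a universal constant $C$ with the following property. Let $n,d\ge2$ and $0<\varepsilon\le1$, and let $x_1,\dots,x_n\in\mathbb S$ satisfy*
$$\min\{n,d,1/\mu\}\ge(L/\varepsilon)^C.\tag{2}$$
*If $p\ge(1+\varepsilon)nd$, then with probability at least $1-e^{-d}$ over the features, (1) holds with $C_{\mathcal A}=(nd)^{C/\varepsilon}$.*

Nothing is assumed of the candidate: its points may collide and its coefficients may be arbitrarily large. Independent uniform samples have $\mu=O(\sqrt{L/d})$ with high probability. For fixed $\varepsilon$ and large $d$, they therefore satisfy (2) in a range $(\log d)^{C'}\le n\le\exp(d^{c})$.

A small amount of label noise ensures that every sample contributes to the weights.

**Corollary 3.2.** *In the setting of Theorem 3.1, let the labels be $u=u^\circ+\sigma\xi$, where $u^\circ\in\mathbb R^n$ is fixed, $\sigma>0$, and $\xi\sim\mathcal N(0,I_n)$ is independent of the features. Let $\theta$ be the ridge estimator, given by*
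$$\alpha=(K+\gamma I)^{-1}u,\qquad K_{ij}=\langle\Phi(x_i),\Phi(x_j)\rangle,\qquad 0\le\gamma\le1.$$
*With probability at least $1-e^{-d}-2/(nd)$, every $y$ with $R(\tilde\theta,y)\le\eta$ satisfies, after reordering,*
$$\max_i\varrho(x_i,y_i)\le(nd)^{C'/\varepsilon}\,\eta/\sigma ,$$
*where $C'$ is universal.*

### 3.2 Role of the threshold

The threshold cannot be lowered, even for an attacker who knows the labels and the training rule.

**Lemma 3.3.**

1. *If $p<nd$ and $\mu<1$, then almost surely (1) fails for every finite $C_{\mathcal A}$.*
2. *Let $p<n(d-1)$, and fix the features, the labels and the ridge parameter. Any measurable decoder recovers $(x_1,\dots,x_n)$ from $\theta$, up to order and signs, only on a null subset of $\mathbb S^n$.*

Corollary 3.2 and Lemma 3.3 are proved in Appendix C.

**Remark 3.4.** Some lower bound on $n$ is needed in (2), since about half of the features vanish near a single sample. The sign ambiguity for $\chi=0$ is also unavoidable in (1). If $\sum_i\alpha_ix_i=0$, then negating all samples leaves $\mathcal A(\pi)$ unchanged.

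## 4 Guarantees for the identification of a two-layer network

Take $\chi=0$ and exchange the roles of samples and neurons. The $x_i$ become the neurons of a teacher $F(w)=\sum_i\alpha_i\langle w,x_i\rangle_+$, and $\sqrt p\,\mathcal A(\pi)$ lists its values at $p$ Gaussian inputs.

**Corollary 4.1.** *Assume (2) and $a>0$. If $p\ge(1+\varepsilon)nd$, then with probability at least $1-e^{-d}$, every network $\sum_{j=1}^n\beta_j\langle w,y_j\rangle_+$ that agrees with $F$ at $w_1,\dots,w_p$ equals $F$ everywhere. If $p<nd$, this conclusion fails almost surely.*

The proof is in Appendix C. For a network that fits only approximately, (1) bounds the error on each neuron.

## 5 Establishing the LRIP through dipoles

Until the last step of Section 5.4, we take $p=\lceil(1+\varepsilon)nd\rceil\le2nd$. Put $r_0=\lceil(L/\varepsilon)^3\rceil$. By enlarging the constant in (2), we may assume that $L$, $\varepsilon n$ and $\varepsilon d$ exceed any given universal constant, and that
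$$\min\{n,d,1/\mu\}\ge r_0^{780}.$$
In particular, $\|x_i\pm x_j\|\ge1$ for $i\ne j$.

The letters $C,c$ denote positive universal constants that may change between occurrences. "With high probability" means with probability at least $1-Ce^{-2d}$. For example, $\max_k\|\omega_k\|\le nd$ with high probability. The symbol $\mathbb P_\omega$ refers to a fresh $\omega=(w,b)\sim\mathcal N(0,I_{d+1})$.

### 5.1 Secants, dipoles and their moments

Call a pair $(x,z)\in\mathbb S^2$ *admissible* if $\chi=1$ or $\|x+z\|\ge1/2$. Write $\mathbf 1_z(\omega)=\mathbf 1\{\langle\omega,\tilde z\rangle>0\}$ for the *activation* of $z$.

**Definition 5.1 (Secant).** A *secant* is a tuple $(\alpha,\beta,y,v_0)$, with $v_0\in\mathbb R^{d+1}$, such that all pairs $(x_i,y_j)$ are admissible. Its *gradient* and *value* are
$$g(\omega)=v_0+\sum_i\alpha_i\mathbf 1_{x_i}(\omega)\tilde x_i-\sum_j\beta_j\mathbf 1_{y_j}(\omega)\tilde y_j,\qquad f(\omega)=\langle\omega,g(\omega)\rangle .$$

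Every pair $(\pi,\tau)$ gives a secant with the same $D$ and with $(f(\omega_k))_k=\sqrt p\,(\mathcal A(\pi)-\mathcal A(\tau))$. If $\chi=1$, take $v_0=0$. If $\chi=0$, negate each $y_j$ at distance less than $1/2$ from some $-x_i$, and absorb the change in $v_0$ using $t_+=(-t)_++t$.

**Definition 5.2 (Moments, spread, alignment).** A secant is *$r$-resolved* on $U\subset[n]$ if each $y_j$ satisfies one of two conditions:

- it is within $\sqrt r/n$ of some $x_i$ with $i\in U$, and is then *attached* to $i$;
- it is at distance at least $r^{13}/n$ from every $x_i$ with $i\in U$.

The *moment* at $i\in U$ is
$$h_i=\alpha_i\tilde x_i-\sum_{j\text{ attached to }i}\beta_j\tilde y_j .$$
One attached atom makes a *dipole*, and none makes a *monopole*. The moments are *$(r,\lambda)$-spread* if no linear subspace of dimension at most $r$ passes within $\lambda$ of $h_i$ for more than $n/r^5$ indices $i\in U$.

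A secant is *$\lambda$-aligned* if, after reordering the atoms of $\tau$, some subspace of dimension at most $r_0^{156}$ passes within $\lambda$ of $\alpha_i\tilde x_i-\beta_i\tilde y_i$ for all but $3n/r_0$ indices $i$.

The moment $h_i$ is the jump of $g$ across the $i$-th dipole. Reading neurons from gradient jumps is familiar in model extraction with chosen queries (Milli et al., 2019). Here only values at random points are available.

### 5.2 From values to gradients

The first ingredient accounts for the term $nd$ in the threshold.

**Proposition 5.3.** *With high probability, every secant has at least $\varepsilon p/4$ indices $k$ such that $\|g(\omega_k)\|\le(nd)^{C/\varepsilon}|f(\omega_k)|$.*

The proof is in Appendix B.1.

### 5.3 From gradients to aligned dipoles

The next theorem takes the place of the near-orthogonality of dipoles. Its proof is in Appendix B.2.

**Theorem 5.4.** *Let $r\ge r_0$ be an integer with $r^{30}\le\min\{n,d,1/\mu\}$. With high probability, the following holds for every secant, every $\eta>0$ and every $U$ with $|U|\ge n/r$. If the secant is $r$-resolved on $U$ with $(r,6n\eta)$-spread moments, then $\|g(\omega_k)\|\le\eta$ for fewer than $\varepsilon p/4$ indices $k$.*

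**Lemma 5.5.** *With high probability, the following holds for every secant and every $\eta>0$ with $\lambda:=6n\eta\le a/2$. If $\|g(\omega_k)\|\le\eta$ for at least $\varepsilon p/4$ indices $k$, then the secant is $\lambda$-aligned.*

*Proof.* We apply Theorem 5.4 with $r_0$ and with $r_1=r_0^{26}$. Put $\rho=r_0^{13}/n=\sqrt{r_1}/n$.

**Step 1: there are few monopoles.** Let $M$ be the set of $i$ with no $y_j$ at distance less than $\rho$ from $x_i$. The secant is $r_0$-resolved on $M$, with moments $\alpha_i\tilde x_i$.

Suppose that a subspace of dimension at most $r_0$ passed within $\lambda$ of $2r_0$ of these moments. Drop the last coordinate and let $P$ project onto the resulting subspace of $\mathbb R^d$. Then $\|Px_i\|^2\ge3/4$ for these indices. Gershgorin's bound on their Gram matrix would give
$$\tfrac32r_0\le\sum\|Px_i\|^2\le r_0(1+2r_0\mu),$$
which is false. As $2r_0\le n/r_0^5$, the moments are spread. Theorem 5.4 then forces $|M|<n/r_0$.

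**Step 2: most dipoles are aligned.** Let $U_0$ be the set of $i$ such that exactly one $y_j$ is at distance less than $1/2$ from $x_i$, and this distance is less than $\rho$. Each $i\notin M$ uses up its own atom $y_j$. Each of the $|M|$ remaining atoms excludes at most one more index. Hence $|U_0|\ge n-2|M|$.

As long as some subspace of dimension at most $r_1$ passes within $\lambda$ of more than $n/r_1^5$ of the remaining dipole moments, delete those indices from $U_0$. This stops after at most $r_1^5$ rounds and leaves a set $U$. Since $r_1^{13}/n\le1/2$, the secant is $r_1$-resolved on $U$, and its moments there are spread. Hence $|U|<n/r_1$. The sum of the subspaces used has dimension at most $r_1^6=r_0^{156}$, which proves alignment. ∎

### 5.4 From aligned dipoles to the samples

Aligned secants have few enough parameters for uniform convergence to apply.

**Lemma 5.6.** *With high probability, for all $\eta,\lambda>0$, every $\lambda$-aligned secant with $\max_k|f(\omega_k)|\le\eta$ satisfies*
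$$\mathbb P_\omega\big(|f|>\eta+2n^2d\lambda\big)\le CL/r_0 .$$

**Proposition 5.7.** *There is a universal $q_0>0$ such that, for every secant and every $\eta>0$,*
$$\mathbb P_\omega(|f|>\eta)\le q_0\quad\Longrightarrow\quad\min\{D,a\}\le(nd)^C\eta .$$

The proofs are in Appendices B.3 and B.4.

*Proof of Theorem 3.1.* **Step 1: the minimal width.** Assume the conclusions of Proposition 5.3 and Lemmas 5.5 and 5.6. They hold together with probability at least $1-e^{-d}/2$.

Take a secant and $\eta>\max_k|f(\omega_k)|$. Then $\|g(\omega_k)\|\le\eta_1:=(nd)^{C/\varepsilon}\eta$ for at least $\varepsilon p/4$ indices. Put $\lambda=6n\eta_1$. Either $a<2\lambda$, or the secant is $\lambda$-aligned. In the second case, Lemma 5.6 and Proposition 5.7 apply, because $CL/r_0\le q_0$. Letting $\eta$ decrease gives, in both cases,
$$\min\{D,a\}\le(nd)^{C/\varepsilon}\max_k|f(\omega_k)|.\tag{3}$$

**Step 2: general width.** Let $p\ge p_0:=\lceil(1+\varepsilon)nd\rceil$. Form $\lfloor p/p_0\rfloor\ge p/(2p_0)$ disjoint blocks of $p_0$ features. By Markov's inequality, (3) holds on at least half of them with probability at least $1-e^{-d}$. Squaring and summing over these blocks gives (1), at the cost of a factor $2\sqrt{p_0}$. ∎

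## 6 Conclusion and perspectives

For ReLU random features and weakly correlated data, the weights begin to determine the training set when their number matches the number of coordinates of the data.

**Better constants?** The exponent that our proof gives in (2) is in the thousands, so the theorem is asymptotic in nature. We do not know whether $C_{\mathcal A}$ can be made polynomial in $1/\varepsilon$.

**Efficient reconstruction?** We control the global minimizers of a nonconvex objective. Finding one in polynomial time may require more features.

**Other models?** The proof relies on piecewise linearity and on a fixed first layer. Smooth activations and trained hidden layers are not covered.

# Appendix

## A Generalities on sign patterns and Gaussian pairs

We use two published results.

**Lemma A.1** (Warren, 1968; Pollack and Roy, 1993). *Any $m\ge1$ real polynomials of degree at most $2$ in $N$ variables realize at most $(Cm)^N$ sign vectors in $\{-1,0,1\}^m$.*

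**Lemma A.2** (a consequence of Boucheron et al., 2005, Theorem 5.1). *Let a class of sets have at most $\Pi$ traces on any $2p$ points, and put $N(E)=\#\{k:\omega_k\in E\}$. With probability at least $1-8e^{-2d}$, every set $E$ in the class satisfies*
$$N(E)\le2p\,\mathbb P_\omega(E)+4(\log\Pi+2d),\qquad p\,\mathbb P_\omega(E)\le2N(E)+4(\log\Pi+2d).$$

All our classes are semialgebraic, so the relevant events are measurable.

**Lemma A.3.** *Let $(x,z)$ be admissible.*

1. *If $x\ne z$, the density of $(\langle\omega,\tilde x\rangle,\langle\omega,\tilde z\rangle)$ is at most $1/\|x-z\|$.*
2. *We have $\mathbb P_\omega(\mathbf 1_x\ne\mathbf 1_z)\le\|x-z\|$.*
3. *If $\alpha,\beta\in\mathbb R$ and $e=\|\alpha\tilde x-\beta\tilde z\|<|\alpha|/4$, then $|\alpha-\beta|\le e$ and $|\alpha|\|x-z\|\le2e$.*

*Proof.* The covariance determinant equals $\|x-z\|^2\|x+z\|^2/4$ if $\chi=0$, and is at least $\|x-z\|^2$ if $\chi=1$. This gives the first claim. The probability in the second is the angle between $\tilde x$ and $\tilde z$ divided by $\pi$.

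For the third claim with $\chi=1$, the last coordinate gives $|\alpha-\beta|\le e$, and the triangle inequality concludes. If $\chi=0$, put $s=\operatorname{sign}(\alpha\beta)$. Then $|\alpha-s\beta|\le e$ and $\|x-sz\|\le2e/|\alpha|<1/2$. Admissibility forces $s=1$. ∎

## B Proofs for Section 5

### B.1 Proof of Proposition 5.3

Put $m=\lceil(1+\varepsilon/2)nd\rceil$ and $\Delta=(nd)^{-C_1/\varepsilon}$, with $C_1$ to be chosen. Since $p-m+1\ge\varepsilon p/4$, it suffices to exclude a secant and a set $I$ of $m$ indices with
$$|f(\omega_k)|<\Delta\|g(\omega_k)\|_\infty,\qquad k\in I.$$

For each $k\in I$, select a coordinate where $|g(\omega_k)|$ is largest. There are at most $2^p(d+1)^m$ choices of $I$ and of these coordinates. Fix one choice. Let $t_k$ be the selected coordinate of $\omega_k$, and condition on all other coordinates. The $t_k$ are independent standard Gaussians. We need only consider outcomes with $|t_k|\le nd$.

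The activations of all $x_i$ and $y_j$ at these features are determined by the signs of $2nm$ quadratic polynomials in $(t,y)\in\mathbb R^{m+nd}$. By Lemma A.1, the activation matrix belongs to a list of at most $e^{CpL}$ matrices. This list does not depend on $t$.

Fix a matrix in the list. Each $g(\omega_k)$ is then a fixed linear function of
$$v=(\alpha,v_0,(\beta_j\tilde y_j)_j)\in\mathbb R^N,\qquad N=n(d+2)+d+1\le(1+\varepsilon/4)nd.$$
Thus $f(\omega_k)=A_k(v)+t_kB_k(v)$ for fixed linear forms $A_k,B_k$, where $B_k$ is the selected coordinate of the gradient. The inequality to be excluded implies
$$B_k(v)\ne0,\qquad |t_k+A_k(v)/B_k(v)|<\Delta .$$

The integers $\lfloor-A_k(v)/(\Delta B_k(v))\rfloor$ are determined by the signs of the forms $B_k$ and $A_k+j\Delta B_k$, for integers $|j|\le Cnd/\Delta$. By Lemma A.1, they take at most $e^{CpL}\Delta^{-N}$ joint values. Each value confines $t$ to a cube of side $3\Delta$.

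The total probability is therefore at most
$$e^{CpL}\Delta^{m-N}\le e^{CpL}\Delta^{\varepsilon nd/4},$$
which is below $e^{-p}$ for large $C_1$. ∎

### B.2 Proof of Theorem 5.4

Put $t=r^4/n$. We place most features in small boxes inside which many dipoles switch almost independently, and we show that few other atoms interfere.

**Step 1: interference is rare.** For $y\in\mathbb S$, let $E(y)$ be the set of $\omega$ for which there is an $i\in[n]$ such that $(x_i,y)$ is admissible and
$$\|x_i-y\|\ge r^{13}/n,\qquad|\langle\omega,\tilde x_i\rangle|\le t,\qquad|\langle\omega,\tilde y\rangle|\le4r^5t\,|\langle x_i,y\rangle|.$$
At most one $x_i$ is at distance less than $1/2$ from $y$. Also,
$$\sum_i|\langle x_i,y\rangle|\le\sqrt{n(1+n\mu)}\le2nr^{-15}.$$
Lemma A.3 therefore gives
$$\mathbb P_\omega(E(y))\le16r^5t^2\big(nr^{-13}+4nr^{-15}\big)\le C/n.$$
If $\|y-x_i\|\le\sqrt r/n$, the set $E'(y,i)=\{\mathbf 1_y\ne\mathbf 1_{x_i}\}$ has probability at most $\sqrt r/n$.

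By Lemma A.1 in the variable $y$, both classes have $\log\Pi\le CdL$. Recall that $L\le\sqrt r$ and $nd\le p$. Lemma A.2 shows that, with high probability, all these sets satisfy
$$N(E(y)),\ N(E'(y,i))\le Cp\sqrt r/n .\tag{4}$$
This event does not involve $U$. In the remaining steps we fix $U$, and we take a union bound over its at most $2^n$ values at the end.

**Step 2: boxes.** Define
$$J=J(\omega)=\{i\in U:|\langle\omega,\tilde x_i\rangle|\le t\}.$$
Suppose $|J|\le r^5$. The Gram matrix $G$ of $(x_i)_{i\in J}$ then has off-diagonal absolute row sums at most $1/2$. Thus $G\succeq I/2$ and $\|G^{-1}\|_{\infty\to\infty}\le2$.

The *box* of $\omega$ consists of the points $\omega'=\omega+(u,0)$, with $u\in\operatorname{span}(x_i:i\in J)$, such that $|\langle\omega',\tilde x_i\rangle|\le t$ for all $i\in J$. The coordinates $z_i=\langle\omega',\tilde x_i\rangle$ identify it with $[-t,t]^J$. For $\omega'$ in the box and $y\in\mathbb S$,
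$$|\langle\omega'-\omega,\tilde y\rangle|\le4r^5t\max_{i\in J}|\langle x_i,y\rangle|.\tag{5}$$

Call $\omega$ *regular* if $|b|\le\sqrt{\log r}$, $r^2\le|J|\le r^5$, and no form $\langle\cdot,\tilde x_i\rangle$ with $i\in[n]\setminus J$ takes a value in $\{0,\pm t\}$ on the box. We bound the probability that each requirement fails.

- The bound on $|b|$ fails with probability at most $2r^{-1/2}$.
- Since $\mathbb E|J|\le nt=r^4$, we have $\mathbb P_\omega(|J|>r^5)\le1/r$.
- Given $b$ with $|b|\le\sqrt{\log r}$, the mean $m_b$ of $|J|$ is at least $c|U|tr^{-1/2}\ge cr^{5/2}$. On the relevant square, the joint density of $\langle w,x_i\rangle$ and $\langle w,x_j\rangle$ is at most $1+C\mu\log r$ times the product of its marginals. So the conditional variance is at most $m_b+C\mu\,m_b^2\log r$. By Chebyshev's inequality, $|J|<r^2$ has conditional probability at most $C/r$.
- If the last requirement fails, then by (5) some $\langle\omega,\tilde x_i\rangle$ is within $4r^5t\mu$ of $\{0,\pm t\}$. This has probability at most $Cr^9\mu$.

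A feature is thus irregular with probability at most $Cr^{-1/2}$. Since $\varepsilon\sqrt r\ge L^{3/2}$, the binomial tail bound shows that fewer than $\varepsilon p/16$ features are irregular, except with probability $e^{-\varepsilon p/16}$.

All points of the box of a regular point are regular, with the same $J$ and the same box. The regular set is therefore partitioned into boxes. A box is specified by $J$, by $b$, and by the component of $w$ orthogonal to $(x_i)_{i\in J}$. Given the box, $z$ has the law $\mathcal N(\chi b(1,\dots,1),G)$ restricted to $[-t,t]^J$. Its log-density varies by at most $Cr^5t\sqrt{\log r}\le\log2$. Consequently,
$$\mathbb P\big((\mathbf 1_{x_i}(\omega))_{i\in J}=s\ \big|\ \text{box}\big)\le2^{1-|J|}\qquad\forall s\in\{0,1\}^J.\tag{6}$$

**Step 3: most boxes contain dissociated moments.** We borrow dissociated sets from inverse Littlewood–Offord theory (Tao and Vu, 2009). Given $(h_i)_{i\in U}$ and $\lambda>0$, call $I\subset U$ *dissociated* if $\|\sum_{i\in I}s_ih_i\|>\lambda$ for all nonzero $s\in\{0,\pm1\}^I$. Call $\omega$ *poor* if $|J(\omega)|\ge r^2$ and $J(\omega)$ has no dissociated subset of size $r$.

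Fix $(r,\lambda)$-spread moments. If $\omega$ is poor, a maximal dissociated subset $I\subset J$ has fewer than $r$ elements. By maximality, at least $r^2-r$ other elements of $J$ have moments within $\lambda$ of $\operatorname{span}(h_i:i\in I)$. Only $n/r^5$ elements of $U$ can have this property.

Any prescribed $j\le r^2$ indices all lie in $J$ with probability at most $(2t)^j$, because the corresponding Gaussian density is at most $1$. Hence
$$\mathbb P_\omega(\text{poor})\le\sum_{j<r}(2nt)^j\,(2nt/r^5)^{r^2-r}\le e^{-r^2}.$$

The set of poor points depends on $(h,\lambda)$ only through the signs of at most $(2n+1)^r$ quadratic polynomials in at most $n(d+1)+1$ variables. There are at most $e^{CprL}$ such sets. So, simultaneously for all spread $(h,\lambda)$, fewer than $\varepsilon p/16$ features are poor, except with probability
$$e^{CprL}\,2^p\,e^{-\varepsilon pr^2/16}\le e^{-p}.$$

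**Step 4: counting the activations of a candidate.** Condition on which features are regular and on their boxes. For a regular $\omega_k$, put $J_k=J(\omega_k)$ and $s^k=(\mathbf 1_{x_i}(\omega_k))_{i\in J_k}$. The vectors $s^k$ are independent and satisfy (6).

Consider a secant that is $r$-resolved on $U$. For $s\in\{0,1\}^{J_k}$, predict its activations as follows:

- $x_i$ receives $s_i$ if $i\in J_k$, and otherwise its constant activation on the box;
- an attached $y_j$ receives the same value as its $x_i$;
- an unattached $y_j$ receives its activation at the center of the box.

At $s=s^k$, the prediction for an attached atom can be wrong only if $\omega_k\in E'(y_j,i)$. By (5), the prediction for an unattached atom can be wrong only if $\omega_k\in E(y_j)$. On the event (4), the matrix of prediction errors therefore has at most $Cp\sqrt r$ nonzero entries, each equal to $\pm1$.

A *template* consists of an attachment map, the activations of the unattached atoms at the centers, and any such sparse error matrix. The list of templates depends only on the conditioning. Its size is at most
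$$(n+1)^n(Cp)^{nd}(2pn+1)^{Cp\sqrt r}\le e^{Cp\sqrt rL}.$$

For a template, define the row $\mathbf a_k(s)\in\mathbb R^{2n+1}$ by adding the $k$-th row of errors to the prediction and appending a $1$. Let $V$ be the matrix with rows $\alpha_i\tilde x_i$, $-\beta_j\tilde y_j$ and $v_0$. For the template of the secant,
$$\mathbf a_k(s^k)V=g(\omega_k),\qquad\big(\mathbf a_k(s)-\mathbf a_k(s')\big)V=\sum_{i\in J_k}(s_i-s_i')h_i .\tag{7}$$

**Step 5: conclusion.** Suppose that the theorem fails for this secant although the events of Steps 1–3 hold. Then there is a set $B$ of at least $\varepsilon p/8$ features that are regular, are not poor for $\lambda=6n\eta$, and satisfy $\|g(\omega_k)\|\le\eta$.

Among the rows $\mathbf a_k(s^k)$, $k\in B$, choose a basis of their span with maximal volume, indexed by $B_0$. Then $|B_0|\le3n$. By Cramer's rule, all these rows lie in
$$Z=\Big\{\sum_{k\in B_0}c_k\mathbf a_k(s^k):|c_k|\le1\Big\}.$$

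For $k\in B\setminus B_0$, put $\Sigma_k=\{s:\mathbf a_k(s)\in Z\}$. Every $s\in\Sigma_k$ has $\|\mathbf a_k(s)V\|\le3n\eta$. By (7), two elements of $\Sigma_k$ that agree outside a dissociated subset of $J_k$ are equal. Thus
$$s^k\in\Sigma_k\quad\text{and}\quad|\Sigma_k|\le2^{|J_k|-r}\qquad\forall k\in B\setminus B_0 .\tag{8}$$

Property (8) no longer involves $V$ or $\eta$. Fix a template and the sets $B_0\subset B$, and condition also on $(s^k)_{k\in B_0}$. The sets $\Sigma_k$ are then deterministic. Since $|B\setminus B_0|\ge\varepsilon p/16$, (6) bounds the probability of (8) by $2^{-(r-1)\varepsilon p/16}$. The union over all choices has probability at most
$$e^{Cp\sqrt rL}\,4^p\,2^{-(r-1)\varepsilon p/16}\le e^{-p},$$
because $\varepsilon\sqrt r\ge L^{3/2}$. Finally, the union over $U$ costs $2^n(e^{-\varepsilon p/16}+2e^{-p})\le e^{-2d}$. ∎

### B.3 Proof of Lemma 5.6

Write each term of the candidate as $\sigma_i\langle\omega,\sigma_iv_i\rangle_+$, where $v_i=\beta_i\tilde y_i$ and $\sigma_i\in\{\pm1\}$. Alignment provides a matrix $Q$ with $r_0^{156}$ columns such that all but $3n/r_0$ of the $v_i$ are within $\lambda$ of a vector $\alpha_i\tilde x_i-Qc_i$. Replace those $v_i$ by these vectors, and call the resulting function $f'$. Then
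$$|f(\omega)-f'(\omega)|\le n\lambda\|\omega\|.$$

Consider all sets $\{|f'|>\eta'\}$ of this form. They are described by at most $4^n$ choices of signs and exceptional indices, and by the real parameters $\alpha$, $v_0$, $Q$, $(c_i)$, the exceptional $v_i$, and $\eta'$. These real parameters number at most $Cnd/r_0$.

We count traces one layer at a time, as in Bartlett et al. (1998). At a given point, the activations are signs of quadratic polynomials in the parameters. Once they are fixed, $f'\pm\eta'$ are quadratic as well. Two applications of Lemma A.1 give $\log\Pi\le CndL/r_0$.

Take $\eta'=\eta+n^2d\lambda$. When $\max_k\|\omega_k\|\le nd$, the set $\{|f'|>\eta'\}$ contains no feature. By Lemma A.2, its probability is at most $CL/r_0$. Outside this set and $\{\|\omega\|>nd\}$, we have $|f|\le\eta+2n^2d\lambda$. ∎

### B.4 Proof of Proposition 5.7

We may assume $a>0$.

**Step 1: the gradient is usually small.** Along a line parallel to a coordinate axis, $f$ has at most $2n+1$ affine pieces. A piece with slope larger than $\eta'/\sqrt{d+1}$ in absolute value meets $\{|f|\le\eta\}$ in length at most $2\eta\sqrt{d+1}/\eta'$. Summing over the axes gives
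$$\mathbb P_\omega(|f|\le\eta,\ \|g\|>\eta')\le Cnd^{3/2}\eta/\eta'.$$
With $\eta'=Cnd^{3/2}\eta/q_0$, we obtain $\mathbb P_\omega(\|g\|>\eta')\le2q_0$.

**Step 2: selecting the dominant errors.** Define
$$e_i=\min\Big\{q_0a/n,\ \min_j\|\alpha_i\tilde x_i-\beta_j\tilde y_j\|\Big\}.$$
Order the indices so that $e_1\ge\dots\ge e_n$, and let $s$ maximize $s^2e_s$. If $e_i<q_0a/n$, then by Lemma A.3 the minimizing atom is within $2e_i/a<1/2$ of $x_i$. These atoms are therefore distinct for distinct $i$.

It suffices to prove $e_s\le4\eta'$. Indeed, this gives $e_1\le4n^2\eta'$. Then either $e_1=q_0a/n$, which bounds $a$, or $D\le3e_1$ by Lemma A.3.

Suppose that $e_s>4\eta'$. For $i>s$ we have $e_i\le(s/i)^2e_s<q_0a/n$. Relabel the candidate so that $y_i$ attains $e_i$ for these $i$. Note that $\sum_{i>s}e_i\le se_s$. Call $\omega$ *exceptional* if $\|g(\omega)\|>\eta'$, or if $\mathbf 1_{x_i}(\omega)\ne\mathbf 1_{y_i}(\omega)$ for some $i>s$. This has probability at most $4q_0$.

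Let $\rho=c_1/s$, with $c_1$ chosen below. Using only the atoms with indices at most $s$, form the sets $M$ of monopoles and $U_0$ of dipoles as in the proof of Lemma 5.5, with this $\rho$. The same count gives
$$s\le|U_0|+2|M|.\tag{9}$$
Each of their moments $h_i$ has norm at least $e_s$.

**Step 3: switching a single dipole.** For $0<t\le1$, put $\omega'=\omega\cos t+\xi\sin t$, where $\xi$ is an independent copy of $\omega$. Say that $z$ *switches* if $\mathbf 1_z(\omega)\ne\mathbf 1_z(\omega')$. This has probability $t/\pi$, and it implies $|\langle\omega,\tilde z\rangle|\le|\langle\xi,\tilde z\rangle|\tan t$. Conditioning on $\xi$ and using Lemma A.3, we get for any other atom $z$
$$\mathbb P(x_i\text{ and }z\text{ switch})\le Ct^2/\|x_i-z\|.\tag{10}$$

Put $Y=\sum_{j>s}e_j\mathbf 1\{x_j\text{ switches}\}$. For $i\le s$, (10) and Markov's inequality give
$$\mathbb P(x_i\text{ switches},\ Y\ge e_s/2)\le Cst^2.$$

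For $i\in M\cup U_0$, let $E_i$ be the event that:

- $x_i$ switches, and so does its partner if $i\in U_0$;
- no other atom of index at most $s$ switches;
- $Y<e_s/2$.

These events are disjoint. If $E_i$ occurred with neither $\omega$ nor $\omega'$ exceptional, we would like to read off the jump $h_i$. For a dipole this requires both atoms to switch in the same direction, so we also include in $E_i$ that $x_i$ and its partner have equal activations at $\omega$ and at $\omega'$. Then
$$e_s\le\|h_i\|\le\|g(\omega)-g(\omega')\|+Y<2\eta'+e_s/2,$$
which contradicts $e_s>4\eta'$. Hence $\sum_i\mathbb P(E_i)\le8q_0$ for each $t$.

For $i\in U_0$, Lemma A.3 and (10) give
$$\mathbb P(E_i)\ge t/\pi-2\rho-Cst^2.$$
Take $t=c_2/s$ with a small universal $c_2$, and put $c_1=c_2/20$. Then $\mathbb P(E_i)\ge t/8$, so $|U_0|\le Cq_0s$.

For $i\in M$, let $m_i$ count the atoms $y_j$, $j\le s$, at distance less than $1/2$ from $x_i$. Then $\sum_im_i\le s$ and
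$$\mathbb P(E_i)\ge t/\pi-Cst^2-Cm_it^2/\rho .$$
Taking $t=\sqrt{q_0}/s$ and summing gives $|M|\le C\sqrt{q_0}\,s$. For small enough $q_0$, these two bounds contradict (9). ∎

## C Proofs for Sections 3 and 4

*Proof of Corollary 3.2.* Apply (1) with $\alpha=(1,\dots,1)$, $y=x$ and $\beta$ close to $\alpha$. It shows that the $\Phi(x_i)$ are linearly independent, so $K$ is invertible.

Since $\mathbb E\operatorname{tr}K\le n$, we have $\|K+\gamma I\|\le2n^2d$ except with probability $1/(nd)$. Given such features, each $\alpha_i$ is Gaussian with standard deviation at least $\sigma/(2n^2d)$. A union bound gives $a\ge\sigma/(2n^4d^2)$ except with probability $1/(nd)$. Lemma 2.1 concludes. ∎

*Proof of Lemma 3.3.* Almost surely, no $\langle\omega_k,\tilde x_i\rangle$ vanishes. Take $\alpha=(1,\dots,1)$. The map $(\beta,y)\mapsto\mathcal A(\tau)$ is then smooth near $(\alpha,x)$, on a manifold of dimension $nd>p$. Along a curve tangent to the kernel of its differential, $D$ is of first order while the residual is of second order. This proves the first claim.

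The ridge estimator, defined with a pseudoinverse where needed, is a semialgebraic map $\mathbb S^n\to\mathbb R^p$. Off a null set, it is smooth with locally constant rank less than $n(d-1)$. In local coordinates it is therefore a projection with fibers of positive dimension. A decoder succeeds on at most $2^nn!$ points of each fiber. Fubini's theorem gives the second claim. ∎

*Proof of Corollary 4.1.* If a network agrees with $F$ at the inputs, (1) gives $D=0$. The two networks then differ by a linear function. It vanishes at $p\ge d$ Gaussian points, so almost surely it is zero.

If $p<nd$, then near the teacher the $p$ values are almost surely linear in $(\beta_jy_j)_j\in\mathbb R^{nd}$. A small nonzero displacement in the kernel preserves these values and gives $D>0$. By Proposition 5.7, whose proof does not involve the features, the displaced network is not identically equal to $F$. ∎

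## References

- B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. *IEEE Symposium on Security and Privacy*, 2022.
- J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk. Statistical mechanics of extensive-width Bayesian neural networks near interpolation. Preprint, 2025.
- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.
- J. Bona-Pellissier, F. Malgouyres, F. Bachoc. Local identifiability of deep ReLU neural networks: the theory. *NeurIPS*, 2022.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 2005.
- R. Gribonval, G. Blanchard, N. Keriven, Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. *Mathematical Statistics and Learning* 3, 2021.
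- N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. *NeurIPS*, 2022.
- L. Iurada, S. Bombari, T. Tommasi, M. Mondelli. A law of data reconstruction for random features (and beyond). Preprint, 2025.
- N. Loo, R. Hasani, M. Lechner, A. Amini, D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. *ICLR*, 2024.
- A. Maillard, E. Troiani, S. Martin, F. Krzakala, L. Zdeborová. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. *NeurIPS*, 2024.
- S. Milli, L. Schmidt, A. Dragan, M. Hardt. Model reconstruction from model explanations. *Conference on Fairness, Accountability, and Transparency*, 2019.
- R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences* 316, 1993.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12, 2002.
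- T. Tao, V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics* 169, 2009.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133, 1968.
- K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. *ICML*, 2017.
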